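# Combinatorial Exploration Corrects Errors: The Sharp Cost of Corrupted Observations in Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best arm identification (BAI) among $K$ arms when the agent may play any subset of the arms and sees only the average of their rewards. An adversary who watches every play may overwrite $C$ observations. Let $\Delta_2\le\dots\le\Delta_K$ be the sub-optimality gaps. With single pulls, each corruption costs at least order $\sum_j1/\Delta_j$ time slots. We prove that with subsets it costs order
$$H_5=\sum_{j=2}^K\frac{1}{\sqrt j\,\Delta_j},$$
which is the square root of the classical hardness $H_1$ up to a factor $\sqrt{\log K}$. For Gaussian and Bernoulli instances with means away from the boundary, and small error probability $\delta$, the optimal budget is $\Theta(H_1\log(1/\delta)+CH_5)$. For Gaussian rewards of variance $\sigma^2$ we also find the leading constant: for large $C$ and many competitive arms, a corruption costs $(1+o(1))\sqrt\pi\,\sigma H_5$ slots. We also give an optimal fixed budget algorithm that does not know $C$, and show that $H_5$ governs the cost of differential privacy. No result needs a separability assumption or knowledge of the best mean.

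## I. Introduction

A $K$-armed bandit $\nu$ is a list of reward distributions $\nu_1,\dots,\nu_K$ with means $\mu_1,\dots,\mu_K$. In BAI, an agent samples the arms and then recommends the one that it believes has the largest mean. In the single-play setting it samples one arm per time slot. Under *combinatorial exploration* [1] it picks a non-empty group $S_t\subseteq[K]$ in slot $t$ and receives
$$Y_t=\frac1{|S_t|}\sum_{j\in S_t}X_{j,t},$$
where the rewards $X_{j,t}\sim\nu_j$ are independent. In the fixed budget variant, the number of slots $T$ is given and the error probability is to be minimized. In the fixed confidence variant, the error probability $\delta$ is given and the number of slots is to be minimized. We treat both.

### A. Related Works

For single pulls, elimination [5] nearly attains the fixed confidence lower bound $H_1\log(1/\delta)$ [6]. Successive Rejects [2] and Sequential Halving [3] lose a factor $\log K$ in the fixed budget exponent, and Carpentier and Locatelli [4] showed that this loss is unavoidable.

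Parupudi and Ghatak [1] proposed the model above. Their algorithm tests $\log_2K$ groups taken from a Hamming code. Its guarantee requires nearly equal gaps (separability) and knowledge, or a preliminary estimate, of the best mean. They left lower bounds open. Rejwan and Mansour [7] and Du *et al.* [8] use sum feedback to identify a best set of arms. Our differences of complementary groups follow the Hadamard designs of [7].

Lykouris *et al.* [9] introduced bandits with corruptions, together with the widened confidence intervals that we use. Altschuler *et al.* [10] study BAI under contamination. Zhong *et al.* [11] study fixed budget BAI against an adversary who must act *before* seeing the pull, and gain a factor $K$ by randomizing the pulls. That defence is unavailable against our adversary. Adversaries who see the action have been studied for regret in linear bandits [12], and Karakas *et al.* [13] consider BAI with noisy commands. Under differential privacy, Azize *et al.* [14] proved a single-play lower bound of order $\varepsilon^{-1}\log(1/\delta)\sum_j1/\Delta_j$; see also [15].

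It is well known that well-spread linear measurements resist gross errors [16], [17], [18]. That idea motivates this paper, but those works do not determine the cost of an adaptive search for the best arm.

### B. Motivation and Contributions

The question behind [1] is what an agent gains by playing groups. Consider Gaussian rewards and a group of $m$ arms. Raising one mean by $\Delta$ changes the law of $Y_t$ by order $\Delta^2/m$ in Kullback–Leibler (KL) divergence, and by order $\Delta/\sqrt m$ in total variation (TV). Summed over the $m$ arms, the first quantity does not depend on $m$, while the second grows as $\sqrt m$. KL divergence measures progress against noise, and TV measures how often an adversary must lie. This suggests that groups give no help against noise and a large gain against corruption. We prove both statements.

- **Optimal budget.** The budget is $\Theta(H_1\log(1/\delta)+CH_5)$ instance by instance (Theorems 1 and 3). For equal gaps $\Delta$, groups reduce the cost of a corruption from $K/\Delta$ to $\sqrt K/\Delta$.
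- **Sharp constant.** For Gaussian rewards, every sound policy needs $(1-2\delta)\sqrt\pi\,\sigma CH_5$ slots (Theorem 3). One policy, which knows neither the gaps nor the best mean, attains this to leading order (Theorem 5).
- **Fixed budget.** An algorithm that knows only $K$, $T$ and the reward family has the error exponent of Sequential Halving up to a constant, and tolerates a corrupted fraction of order $1/(\sqrt{H_2}\log K)$. Neither guarantee can be improved in general (Theorems 2 and 4). The case $C=0$ gives a lower bound of the kind asked for in [1].
- **Privacy.** Groups reduce the cost of privacy from $\sum_j1/\Delta_j$ to $\Theta(H_5)$ (Corollary 2).

## II. Preliminaries

### A. Rewards and Corruptions

All means lie in $[0,1]$, the best arm is unique, and $K\ge2$. The agent knows which of two families the instance belongs to.

- *Gaussian rewards:* $\nu_j=\mathcal N(\mu_j,\sigma^2)$ with a known $\sigma\in(0,1]$.
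- *Bounded rewards:* the $\nu_j$ are arbitrary distributions on $[0,1]$.

Our upper bounds hold for all instances. Our lower bounds hold for *central* instances, meaning Gaussian or Bernoulli instances with all means in $(1/3,2/3)$. Any Gaussian problem with means in a known interval becomes central after an affine change of scale.

A *$C$-adversary* knows $\nu$ and the policy. In each slot it sees the past, $S_t$ and $Y_t$. In at most $C$ slots it may replace $Y_t$ by any real number, without telling the agent. We call the original $Y_t$ *clean*.

A policy $\mathcal A$ is *$(C,\delta)$-sound* if it recommends a wrong arm with probability at most $\delta$, on every instance of the family and against every $C$-adversary. Its *budget* $T_{\mathcal A}(\nu)$ is the least $T$ such that, against every $C$-adversary, it recommends the best arm of $\nu$ within $T$ slots with probability at least $1-\delta$.

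The letter $c$ denotes a positive constant that may change between occurrences. It is absolute, except that it depends on $\sigma$ in the Gaussian lower bounds.

### B. Hardness Terms

In the analysis we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. Put $\Delta_j=\mu_1-\mu_j$ for $j\ge2$, and $\Delta_1=\Delta_2=\Delta_{\min}$. Continuing the numbering of [1], let
$$H_1=\sum_{j=1}^K\frac1{\Delta_j^2},\qquad H_2=\max_{j\ge2}\frac j{\Delta_j^2},\qquad H_5=\sum_{j=2}^K\frac1{\sqrt j\,\Delta_j}.$$
For each $k\ge2$ we have $H_5\ge(k-1)/(\sqrt k\Delta_k)$, so $\sqrt{H_2}\le2H_5$. Also $H_1\le2\sqrt{H_2}\,H_5$. Together with the Cauchy–Schwarz inequality, these give
$$\sqrt{H_2}\le\sqrt{H_1}\le2H_5\le2\sqrt{H_1\log K}.\tag{1}$$

**Table I.** Order of the number of slots needed on central instances.

| Cost | Single pulls (lower bound) | Groups (upper and lower bound) |
|---|---|---|
| Per unit of $\log(1/\delta)$ | $H_1$ | $H_1$ |
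| Per corruption | $\sum_j1/\Delta_j$ | $H_5$ |
| Per corruption, equal gaps | $K/\Delta$ | $\sqrt K/\Delta$ |
| Privacy, per unit of $\varepsilon^{-1}\log(1/\delta)$ | $\sum_j1/\Delta_j$ | $H_5$ |

## III. Coded Elimination and Coded Halving

### A. Arm Grouping and Decoding Strategy

The routine $\mathrm{Estimate}(A,N)$ takes a set $A$ of $n\ge2$ arms and an integer $N\ge n$. It uses the empirical characteristic function, a known tool in robust mean estimation [19]. Put $s=1/\sqrt{2n}$.

For $i=1,\dots,N$, draw independent uniform signs $(\xi_{ij})_{j\in A}$. Play the group of positive signs once and the group of negative signs once, skipping an empty group. Multiply each observation by its group size, and let $Z_i$ be the first product minus the second. Set
$$\hat\alpha_j=\frac1N\sum_i\xi_{ij}\sin(sZ_i),\qquad \hat\rho=\frac1N\sum_i\cos(sZ_i),\qquad \hat q_j=\frac{\hat\alpha_j}{\max\{\hat\rho,1/2\}}.$$

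For Gaussian rewards, return $\hat\mu_j=\arctan(\hat q_j)/s$.

For bounded rewards, also pull each $j\in A$ alone $\lceil N/n\rceil$ times and clip these observations to $[0,1]$. Let $\hat f_j$ and $\hat g_j$ be the averages of $\cos(sx)$ and of $sx-\sin(sx)$ over them. Return $\hat\mu_j=(\hat q_j\hat f_j+\hat g_j)/s$. The single pulls are easy to corrupt, but they only supply a correction of size $O(1/n)$.

**Lemma 1.** *The routine uses at most $4N$ slots. Changing one observation changes each $\hat\mu_j$ by at most $17\sqrt n/N$. On clean observations, for every $j\in A$ and $x>0$,*
$$\mathbb P(|\hat\mu_j-\mu_j|\ge x)\le8\exp\Big(-\frac{Nx^2}{324\,n}\Big).$$

*Proof.* The slot count is at most $2N+(N+n)\le4N$. A clean $Z_i$ has the form $\sum_j\xi_jX_j$, with independent $X_j\sim\nu_j$. Put $f_j=\mathbb E\cos(sX_j)$. Since $\mathbb EX_j^2\le2$, we have $f_j\ge1-1/(2n)$. Factorizing the characteristic function gives
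$$\mathbb E\hat\rho=\prod_{k\in A}f_k\ge\frac12,\qquad \frac{\mathbb E\hat\alpha_j}{\mathbb E\hat\rho}=\frac{\mathbb E\sin(sX_j)}{f_j}.$$
For Gaussian rewards the last ratio is $\tan(s\mu_j)$. In both families, therefore, replacing each average by its expectation turns $\hat\mu_j$ into exactly $\mu_j$.

The quantity $s\hat\mu_j$ is Lipschitz in $\hat\alpha_j,\hat\rho,\hat f_j,\hat g_j$, with constants $2,4,2,1$. One group observation moves $\hat\alpha_j$ and $\hat\rho$ by at most $2/N$. The functions $\cos(sx)$ and $sx-\sin(sx)$ vary by at most $1/(4n)$ on $[0,1]$, so one single pull moves $\hat f_j$ and $\hat g_j$ by at most $1/(4N)$. Hence one observation moves $\hat\mu_j$ by at most $12/(sN)\le17\sqrt n/N$.

An error of $x$ requires one of the four averages to deviate by at least $sx/9$. Each average is a sum of at most $N$ independent terms of range at most $2/N$. Hoeffding's inequality gives the tail bound. ∎

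### B. Recommendation of the Best Arm

Both algorithms start from $A=[K]$, write $n=|A|$, and recommend the last remaining arm.

> **Algorithm 1: Coded Elimination (CE).** Inputs: $C,\delta$. For $r=1,2,\dots$, while $n\ge2$:
> 1. Put $L_r=\log(16Kr^2/\delta)$ and $N_r=\lceil2^{15}\,4^rnL_r+136\cdot2^r\sqrt n\,C\rceil$.
> 2. Run $\mathrm{Estimate}(A,N_r)$.
> 3. Remove every $j$ with $\hat\mu_j<\max_{k\in A}\hat\mu_k-2^{-r-1}$.

> **Algorithm 2: Coded Halving (CH).** Input: $T$. Put $N=\lfloor T/(4\lceil\log_2K\rceil)\rfloor$. If $N<K$, recommend any arm. Otherwise, while $n\ge2$:
> 1. Run $\mathrm{Estimate}(A,N)$.
> 2. Keep the $\lceil n/2\rceil$ arms with the largest estimates.

## IV. Probability of Error With Gaussian and Bounded Rewards

Within one call of Estimate, the groups do not depend on the observations. The estimate computed from the clean observations is thus well defined. By Lemma 1, a $C$-adversary moves it by at most $17C\sqrt n/N$.

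### A. Known Number of Corruptions

In phase $r$ of CE, this displacement is at most $2^{-r-3}$. The clean error of an active arm exceeds $2^{-r-3}$ with probability at most $8e^{-L_r}$, and $\sum_r8Ke^{-L_r}<\delta$. So, with probability at least $1-\delta$, every estimate in every phase $r$ is within $2^{-r-2}$ of its mean.

On this event arm 1 is never removed, and every survivor of phase $r$ has mean at least $\mu_1-2^{-r}$. If phase $r$ is run, its number of arms therefore satisfies $n_r\le\#\{j:\Delta_j\le2^{1-r}\}$. In particular $r\le R:=\log_2(2/\Delta_{\min})$. Using $\sqrt n\le\sum_{j\le n}j^{-1/2}$ and summing geometric series,
$$\sum_r4^rn_r\le\frac{16}3H_1,\qquad\sum_r2^r\sqrt{n_r}\le\sum_{j=1}^K\frac4{\sqrt j\,\Delta_j}\le10H_5.$$
Summing $4N_r$ over the phases proves the following.

**Theorem 1.** *For Gaussian or bounded rewards, CE is $(C,\delta)$-sound, and on every instance*
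$$T_{\rm CE}(\nu)\le c\,\big(H_1\log(KR/\delta)+CH_5\big).$$

### B. Fixed Budget and Unknown Number of Corruptions

Suppose $N\ge K$ and $C\le N/(136\sqrt{H_2})$. We follow the argument of [3]. Consider a round of CH with $n$ active arms, including arm 1. Put $k=\lfloor n/4\rfloor+2\le n$, so that $n/\Delta_k^2\le4H_2$. The adversary then moves each estimate by at most $\Delta_k/4$.

Call an arm *bad* if its clean error is at least $\Delta_k/4$. By Lemma 1, each arm is bad with probability at most $p=8\exp(-N/(2^{15}H_2))$. Suppose that arm 1 is discarded but is not bad. Then at least $n/2$ other arms have estimates above $\mu_1-\Delta_k/2$. At most $k-2\le n/4$ of them have a gap below $\Delta_k$, so at least $n/4$ of them are bad. By Markov's inequality, the round discards arm 1 with probability at most $p+4p$.

A union bound over the rounds gives the next theorem. The case $N<K$ is trivial, because $H_2\ge K$.

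**Theorem 2.** *For Gaussian or bounded rewards, let $N=\lfloor T/(4\lceil\log_2K\rceil)\rfloor$. Against every $C$-adversary with $C\le N/(136\sqrt{H_2})$, the error probability of CH is at most*
$$40\lceil\log_2K\rceil\exp\Big(-\frac N{2^{15}H_2}\Big).$$

## V. Lower Bounds

Fix a policy and consider its first $T$ slots. Sums over $t$ run over those slots that are actually played. Write $\nu_S$ for the law of a clean observation of $S$, and let $\mathbb P_\nu,\mathbb E_\nu$ refer to the clean run on $\nu$. We use a standard coupling; compare [11], [14].

**Lemma 2.** *Let $d=\mathbb E_\nu\sum_t\mathrm{TV}(\nu_{S_t},\nu'_{S_t})$. There is a $C$-adversary for $\nu'$ under which every event $E$ in the agent's first $T$ slots has probability at least $\mathbb P_\nu(E)-d/(C+1)$.*

*Proof.* In each slot, use a maximal coupling to turn the sample from $\nu'_{S_t}$ into a sample from $\nu_{S_t}$. The agent then sees a clean run on $\nu$, and the expected number of changes is $d$. Now stop after $C$ changes. By Markov's inequality, this alters the run with probability at most $d/(C+1)$. ∎

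Let $\nu$ be central. For $j\ge2$, obtain $\nu^j$ by raising $\mu_j$ by $\frac32\Delta_j$, so that arm $j$ becomes the best.

**Lemma 3.** *For every group $S$, $\ \mathrm{KL}(\nu_S\|\nu^j_S)\le c\,\Delta_j^2\,\mathbf 1\{j\in S\}/|S|$.*

*Proof.* See Appendix A. ∎

Define
$$u_j=\mathbb E_\nu\sum_t\frac{\mathbf 1\{j\in S_t\}}{|S_t|},\qquad v_j=\mathbb E_\nu\sum_t\frac{\mathbf 1\{j\in S_t\}}{\sqrt{|S_t|}}.$$
Since $\sum_{j\in S}j^{-1/2}\le2\sqrt{|S|}$,
$$\sum_ju_j\le T,\qquad\sum_j\frac{v_j}{\sqrt j}\le2T.\tag{2}$$
Let $d_j$ be the value of $d$ in Lemma 2 for $\nu'=\nu^j$. The chain rule and Pinsker's inequality give
$$\mathrm{KL}(\mathbb P_\nu\|\mathbb P_{\nu^j})\le c\,\Delta_j^2u_j,\qquad d_j\le c\,\Delta_jv_j.\tag{3}$$

### A. Sound Policies

Let $\mathcal A$ be $(C,\delta)$-sound with $\delta\le1/4$, and let $T=T_{\mathcal A}(\nu)<\infty$. Let $E$ be the event that arm 1 is recommended within $T$ slots. Then $\mathbb P_\nu(E)\ge1-\delta$. For every $\nu'$ with a different best arm, Lemma 2 and soundness give
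$$d\ge(1-2\delta)(C+1).\tag{4}$$
By (3), this implies $v_j\ge(C+1)/(c\Delta_j)$.

Next, $\mathbb P_{\nu^j}(E)\le\delta$. By data processing, the divergence in (3) is at least $(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta$. Hence $u_j\ge\log(1/\delta)/(c\Delta_j^2)$. Substituting both bounds in (2) yields
$$T\ge\frac1c\big(H_1\log(1/\delta)+(C+1)H_5\big).\tag{5}$$

For the sharp Gaussian constant we need alternatives that change two arms in opposite directions. Say that $S$ *splits* $\{j,k\}$ if it contains exactly one of $j$ and $k$. The next lemma applies Plotkin's counting argument [20] to all prefixes of the ranking at once.

**Lemma 4.** *Let $q_k=(k-1)^{-1/2}-k^{-1/2}$. For every finite set $S$ of positive integers,*
$$\sum_{1\le j<k<\infty}q_k\,\mathbf 1\{S\text{ splits }\{j,k\}\}\le\sqrt{2|S|}.$$

*Proof.* Let $m=|S|$, and let $P_n$ be the number of split pairs inside $[n]$. Then
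$$P_n\le\max_{0\le l\le m}l(n-l)=\sum_{k=2}^n\min\{\lfloor k/2\rfloor,m\}.$$
The sum in the lemma is $\sum_kq_k(P_k-P_{k-1})$. The $q_k$ are positive and decreasing, so summation by parts shows that each partial sum is non-decreasing in every $P_k$. The sum is therefore at most
$$\sum_{k\ge2}q_k\min\{\lfloor k/2\rfloor,m\}=\sum_{l=1}^m\frac1{\sqrt{2l-1}}\le\sum_{l=1}^m\big(\sqrt{2l}-\sqrt{2l-2}\big)=\sqrt{2m}.\qquad∎$$

Let $\nu$ be Gaussian, $2\le j\le K$ and $k>j$. Raise $\mu_j$ by an amount slightly above $\Delta_j$. If $k\le K$, lower $\mu_k$ by the same amount. The means stay in $[0,1]$, and arm $j$ becomes the best. The law of a group changes only if the group splits $\{j,k\}$.

Gaussians of variance $V$ whose means differ by $x$ are at TV distance at most $x/\sqrt{2\pi V}$. Apply (4) and let the amount decrease to $\Delta_j$:
$$(1-2\delta)C\le\frac{\Delta_j}{\sigma\sqrt{2\pi}}\;\mathbb E_\nu\sum_t\frac{\mathbf 1\{S_t\text{ splits }\{j,k\}\}}{\sqrt{|S_t|}}.\tag{6}$$
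Multiply by $q_k/\Delta_j$ and sum over $j$ and $k$. Since $\sum_{k>j}q_k=j^{-1/2}$, the left side becomes $(1-2\delta)CH_5$. By Lemma 4, the right side becomes at most $T/(\sigma\sqrt\pi)$.

Finally, a policy that pulls only single arms has $\sum_jv_j\le T$. For such a policy we may sum the lower bounds on $v_j$ directly, or sum (6) with $k>K$. We have proved the following.

**Theorem 3.** *Let $\mathcal A$ be $(C,\delta)$-sound with $\delta\le1/4$, and let $\nu$ be central.*

1. *$T_{\mathcal A}(\nu)\ge\big(H_1\log(1/\delta)+CH_5\big)/c$.*
2. *If $\nu$ is Gaussian, then $T_{\mathcal A}(\nu)\ge(1-2\delta)\sqrt\pi\,\sigma\,CH_5$.*
3. *If $\mathcal A$ pulls only single arms, then $T_{\mathcal A}(\nu)\ge(C/c)\sum_{j\ge2}1/\Delta_j$. For Gaussian $\nu$, one may take $1/c=(1-2\delta)\sqrt{2\pi}\,\sigma$.*

Part 1 matches Theorem 1 up to a constant whenever $\delta\le1/(4KR)$.

### B. Fixed Budget Policies

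We adapt the construction of [4]. Let $\omega=1/(4K)$, and let $\nu$ be Gaussian or Bernoulli with means $\mu_j=0.6-(j-1)\omega$. In $\nu^j$, the gap of rank $i\ge2$ is at least $(i-2)\omega+(j-1)\omega/2\ge\omega\max\{i,j\}/4$. Hence
$$H_1(\nu^j)\le\frac{32}{\omega^2j},\qquad H_5(\nu^j)\le\frac{16}{\omega\sqrt j}.$$
By (2), there are $j,k\ge2$ with $ju_j\le cT/\log K$ and $\sqrt k\,v_k\le cT/\log K$. Then (3) gives
$$\mathrm{KL}(\mathbb P_\nu\|\mathbb P_{\nu^j})\le\frac{cT}{H_1(\nu^j)\log K},\qquad d_k\le\frac{cT}{H_5(\nu^k)\log K}.$$

Suppose that the event $E$ of recommending arm 1 has $\mathbb P_\nu(E)\ge3/4$. Data processing gives $\mathrm{KL}(\mathbb P_\nu\|\mathbb P_{\nu^j})\ge\frac34\log(1/\mathbb P_{\nu^j}(E))-\log2$. On $\nu^k$, Lemma 2 with $C=\lfloor4d_k\rfloor$ gives $E$ probability at least $1/2$. We conclude as follows.

**Theorem 4.** *Take any policy with budget $T$ whose error probability on the clean instance $\nu$ above is at most $1/4$.*

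1. *On some clean instance $\nu'$, its error probability is at least $\frac14\exp\big(-cT/(H_1(\nu')\log K)\big)$.*
2. *On some instance $\nu''$, an adversary with at most $cT/(H_5(\nu'')\log K)$ corruptions forces an error probability of at least $1/2$.*

**Remark 1.** By (1), CH meets both limits at once, up to constants.

## VI. The Sharp Constant With Gaussian Rewards

We now attain the bound in part 2 of Theorem 3. Constant factors can no longer be spent on uncertainty about $\mu_1$, or on delays caused by the adversary. The main point is that the adversary can substantially displace the estimates of only a bounded number of arms at a time. Fix $\eta\in(0,1)$.

### A. Decoding One Block

Let $A$ be a finite set and $y$ a real function on its subsets. For $x\in[0,1]^A$, write $x(S)=\sum_{j\in S}x_j$. With $S$ a uniformly random subset of $A$, define the misfit
$$\beta(x)=2\,\mathbb E_S\min\{|y(S)-x(S)|,D\}.$$

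**Lemma 5.** *There are constants $D$ and $M$, depending only on $\eta$, and a map $y\mapsto\hat x\in[0,1]^A$, such that for every $x\in[0,1]^A$:*

1. *$|\hat x_j-x_j|\le(1+\eta)\beta(x)$ for all $j$;*
2. *$|\hat x_j-x_j|\le\eta\,\beta(x)$ for all but at most $M$ indices $j$.*

*Proof.* See Appendix B. ∎

Put $h=C^{-1/20}$, $w=h^2$ and $\zeta=h^4$. Choose $s_0$ with $e^{-D^2/(2s_0^2)}=1/(1+\eta)$, and put $s_S^2=\sigma^2|S|+s_0^2$. A *block* on $A$ plays each non-empty $S\subseteq A$ exactly
$$N_S=\big\lceil(1+\eta)^3\sqrt{2\pi}\,s_S\,2^{1-|A|}\,wC\big\rceil$$
times. It multiplies each observation by $|S|$ and adds independent $\mathcal N(0,s_0^2)$ noise. It lets $y(S)$ be the median of these values, sets $y(\emptyset)=0$, and returns the vector $\hat x$ of Lemma 5. With $\kappa=\sqrt2s_0/\sigma$, Jensen's inequality bounds the length of a block by
$$2^K+2\sqrt\pi\,\sigma(1+\eta)^3\,C\,w\big(\sqrt{|A|}+\kappa\big).\tag{7}$$

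We shall run at most $h^{-4}$ blocks. Let $\mathcal G$ be the event that, for every block and every $S$, the empirical distribution function of the clean values is uniformly within $\zeta$ of that of $\mathcal N(\mu(S),s_S^2)$. For fixed $K$, $N_S\zeta^2$ is at least of order $\sqrt C$. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound give $\mathbb P(\mathcal G)\to1$ as $C\to\infty$, uniformly over instances and adversaries. From now on we work on $\mathcal G$.

Suppose that $C_S$ observations of $S$ in a block are corrupted, and put $z=|y(S)-\mu(S)|$. With $\Phi$ the standard normal distribution function,
$$\frac{C_S}{N_S}+\zeta\ \ge\ \Phi\Big(\frac z{s_S}\Big)-\frac12\ \ge\ \frac{\min\{z,D\}}{(1+\eta)\sqrt{2\pi}\,s_S}.$$
Let block $b$ contain $C_b$ corruptions and have misfit function $\beta_b$. Averaging the last display over $S$ gives
$$\gamma_b:=(1+\eta)\,w\,\beta_b(\mu)\le\frac{C_b}{(1+\eta)C}+O(w\zeta),$$
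where the implied constant depends only on $K$ and $\eta$. Since $h^{-4}w\zeta=h^2\to0$, for large $C$ we have
$$\sum_b\gamma_b\le1.\tag{8}$$
Let $r_b$ be the vector with entries $w|\hat x_j-\mu_j|$ on the arms of block $b$, and $0$ elsewhere. By Lemma 5, there is a set $E_b$ of at most $M$ arms such that, coordinatewise,
$$r_b\le\gamma_b,\qquad r_b\le\gamma_b(\eta+\mathbf 1_{E_b}).\tag{9}$$

### B. Sweeping a Common Level

Let $W_j$ be $w$ times the number of blocks so far that contain $j$. Let $\hat\mu_j$ be the average of their estimates of arm $j$. Initially both are $0$.

> **Algorithm 3: Level Sweep (LS).** For $k=1,2,\dots$, put $\lambda_k=2-kh$ and do the following.
> 1. While $A=\{j:W_j(\lambda_k-\hat\mu_j)<1+\eta\}$ is non-empty, run a block on $A$ and update $W$, $\hat\mu$ and $A$.
> 2. If some $i$ has $\hat\mu_i-1/W_i>\hat\mu_j+1/W_j$ for all $j\ne i$, recommend $i$ and stop.
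>
> If more than $h^{-4}$ blocks are requested, stop without a recommendation.

Put $e_j=W_j(\hat\mu_j-\mu_j)$. By (8) and (9), $|e|\le\sum_br_b\le1$ at all times. Thus any recommendation made on $\mathcal G$ is correct, and LS is $(C,\delta)$-sound for large $C$.

*Stopping.* Put $\theta=\eta^2\Delta_{\min}/24$, and take $C$ so large that $h<\theta$. Let $k^*$ be the first level with $\lambda_k\le\mu_1+2\theta$, so that $\lambda_{k^*}>\mu_1+\theta$. For $1\le k\le k^*$, put $a^k_j=1/(\lambda_k-\mu_j)$. Put $a^0=0$ and $a=a^{k^*}$.

The quantity tested in step 1 equals $W_j/a_j^k-e_j$, and one block increases it by at most $2w$. Therefore
$$W_j\ge(1+\eta+e_j)\,a_j^k\quad\text{for all $j$, at the end of level $k$},\tag{10}$$
$$W_j\le(1+\eta+2w+e_j)\,a_j^k\quad\text{during level $k$, once $j$ has been played in it}.\tag{11}$$
By (11), $W_j\le4a_j\le4/\Delta_{\min}$ for $j\ne1$. At the end of level $k^*$, (10) gives $W_1\ge\eta/(2\theta)$. At that time, for every $j\neq1$,
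$$\hat\mu_j+\frac1{W_j}\le\lambda_{k^*}-\frac\eta{W_j}\le\mu_1+2\theta-\frac{\eta\Delta_{\min}}4<\mu_1-\frac{4\theta}\eta\le\hat\mu_1-\frac1{W_1}.$$
So LS recommends arm 1 by level $k^*$, unless it first reaches the cap on blocks.

*Cost.* For a non-negative vector $x$ with entries $x_{(1)}\ge\dots\ge x_{(K)}$, put
$$\Lambda(x)=\kappa\,x_{(1)}+\sum_{i=1}^K(\sqrt i-\sqrt{i-1})\,x_{(i)}.$$
The weights decrease, so $\Lambda$ is a maximum of linear forms with positive coefficients. It is thus monotone, homogeneous and subadditive. It is additive on vectors sorted in the same order.

Let $W^k$ and $e^k$ be the values when level $k$ ends or is interrupted by the cap, with $W^0=e^0=0$. Within a level the sets $A_b$ of the blocks are nested. Hence
$$\sum_{b\text{ in level }k}w\big(\sqrt{|A_b|}+\kappa\big)=\Lambda(W^k-W^{k-1}).$$
Subtract (10) at level $k-1$ from (11) at level $k$. With coordinatewise products,
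$$W^k-W^{k-1}\le\Big(1+\eta+\sum_br_b\Big)(a^k-a^{k-1})+\Big(2w+\sum_{b\text{ in level }k}r_b\Big)a.\tag{12}$$
This also holds for arms not played in level $k$, because their left side is $0$.

Put $M'=\sqrt M+\kappa$. By (9), $\Lambda(r_bx)\le\gamma_b(\eta\Lambda(x)+M'x_{(1)})$ for all $x\ge0$. Each vector $a^k-a^{k-1}$ is sorted in the order of the means, so $\sum_k\Lambda(a^k-a^{k-1})\le\Lambda(a)$, and their largest entries sum to at most $a_1$. Apply $\Lambda$ to (12) and sum over the levels. Using (8) and $2wk^*\le4h$, we obtain
$$\sum_bw\big(\sqrt{|A_b|}+\kappa\big)\le(1+3\eta+4h)\Lambda(a)+2M'a_1.\tag{13}$$

We have $a_1\le1/\theta$, and $a_j\le\min\{a_1,1/\Delta_j\}$ for $j\ge2$. Also $2(\sqrt j-\sqrt{j-1})\le j^{-1/2}+q_j$ and $\sum_{j\ge2}q_j=1$. Hence
$$2\Lambda(a)\le H_5+(3+2\kappa)/\theta.$$
The right side of (13) is thus bounded as $C\to\infty$. So only $O(h^{-2})$ blocks are run, and the cap is not reached. Now sum (7) over the blocks. The terms $2^K$ contribute $o(C)$, and (13) bounds the rest. Replacing $\eta$ by a small multiple of itself gives our main result.

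**Theorem 5.** *For Gaussian rewards and every $\eta>0$, there is a constant $B(\eta,\sigma)$, independent of $K$, with the following property. For every $K$ and $\delta$, LS with a parameter depending only on $\eta$ is $(C,\delta)$-sound for all large $C$, and on every instance*
$$\limsup_{C\to\infty}\frac{T_{\rm LS}(\nu)}C\le(1+\eta)\sqrt\pi\,\sigma H_5+\frac{B(\eta,\sigma)}{\Delta_{\min}}.$$

Combining this with Theorem 3 determines the constant.

**Corollary 1.** *Let $\delta\le\eta\le1/4$. On every central Gaussian instance with $H_5\Delta_{\min}\ge B(\eta,\sigma)/(\eta\sigma)$, the optimal number of slots per corruption, as $C\to\infty$, lies between $(1-2\eta)\sqrt\pi\,\sigma H_5$ and $(1+2\eta)\sqrt\pi\,\sigma H_5$.*

**Remark 2.** The condition says that the first few arms do not dominate $H_5$. If $m$ arms have gaps at most $2\Delta_{\min}$, then $H_5\Delta_{\min}\ge\sqrt m/4$ by (1). For large $K$, the condition therefore covers every central instance that is separable in the sense of [1], and many that are far from separable.

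## VII. Case Studies

### A. A Reactive Jammer

Suppose that one of $K$ Gaussian channels exceeds the others by $\Delta$. A jammer sees which channels are probed, and has enough energy to overwrite $C$ measurements. Here $H_5\sim2\sqrt K/\Delta$. Let $C\to\infty$, and then let $K\to\infty$ and $\delta\to0$. Combinatorial probing needs
$$(2+o(1))\sqrt{\pi K}\,\frac{\sigma C}\Delta$$
slots, and no policy needs fewer. Probing one channel at a time needs at least $(1-o(1))\sqrt{2\pi}\,K\sigma C/\Delta$ slots, which is larger by a factor $\sqrt{K/2}$. This gain holds for every fixed $\Delta/\sigma$, however small.

### B. Differential Privacy

Consider bounded rewards. The *output* of a policy is its sequence of groups, its stopping time and its recommendation. As in [14], a policy is *$\varepsilon$-private* if changing the reward vector of one slot changes the probability of each output by a factor of at most $e^\varepsilon$.

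For the upper bound, run phase $r$ of CE with $C$ replaced by $C_r=2(K+L_r)/\varepsilon$. Put $b=17\sqrt n/N_r$. Add to the estimates a random vector $z$ with density proportional to $\exp(-\varepsilon\|z\|_\infty/b)$, which is the mechanism of [22]. By Lemma 1 each phase is $\varepsilon$-private. Each slot belongs to one phase, so the whole policy is $\varepsilon$-private.

The variable $\varepsilon\|z\|_\infty/b$ has the Gamma$(n,1)$ law, so it exceeds $2(n+L_r)$ with probability at most $e^{-L_r}$. Otherwise the noise is at most $bC_r$, the displacement already allowed for $C_r$ corruptions. Since $\sum_r(8K+1)e^{-L_r}<\delta$, the analysis of Section IV-A applies.

For the lower bound we use the principle that privacy implies robustness [23]. Take an $\varepsilon$-private, $(0,\delta)$-sound policy and the adversary of Lemma 2. Fix an output $o$, and let $\pi(o\mid y)$ be its probability when the observations are $y$. Under attack, $o$ has probability $\mathbb E\,\pi(o\mid\tilde Y)$, where $(Y,\tilde Y)$ are the clean and corrupted responses to the groups listed in $o$.

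These two sequences lie in $[0,1]$ and differ in at most $C$ slots, so $\pi(o\mid\tilde Y)\le e^{\varepsilon C}\pi(o\mid Y)$. With $C=\lfloor\varepsilon^{-1}\log(1/(4\delta))\rfloor$, the error probability under attack is therefore at most $1/4$. The derivation of (4) used only this adversary and the clean run on $\nu$, so it gives $d\ge(C+1)/2$. Then (5) follows as before, and we obtain the following.

**Corollary 2.** *Let $\delta\le1/16$ and $L=\log(KR/\delta)$. Some $\varepsilon$-private, $(0,\delta)$-sound policy has budget at most $c\,\big(H_1L+H_5(K+L)/\varepsilon\big)$ on every bounded instance. Every such policy has budget at least $(H_1+H_5/\varepsilon)\log(1/\delta)/c$ on every central Bernoulli instance.*

The two bounds match as $\delta\to0$. For equal gaps, the privacy term is smaller by a factor of order $\sqrt K$ than the single-play lower bound of [14].

## VIII. Conclusions and Future Work

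At a fixed noise level, combinatorial exploration does not change the order of the statistical cost of BAI on central instances. It does reduce the cost of a corrupted observation from $\sum_j1/\Delta_j$ to $H_5$, with leading constant $\sqrt\pi\,\sigma$ for Gaussian rewards, and it reduces the cost of privacy in the same way.

Several questions remain. CE and CH run in polynomial time and have non-asymptotic guarantees, but LS plays every subset of its active arms and is analysed only as $C\to\infty$. We do not determine the sharp constant for Bernoulli rewards, or when a few arms dominate $H_5$. Our matching bounds also treat $\sigma$ as fixed, and do not cover budgets smaller than $K$.

## Appendix A: Proof of Lemma 3

Let $j\in S$ and $m=|S|$. For Gaussian rewards the divergence is $(\frac32\Delta_j)^2/(2\sigma^2m)$.

For Bernoulli rewards, put $p=\mu_j$ and $p'=\mu_j+\frac32\Delta_j\in(1/3,5/6)$. Generate each other arm $i\in S$ as a fair coin with probability $1/2$, and as Bernoulli$(2\mu_i-1/2)$ otherwise. Reveal which arms are fair coins, and the rewards of those that are not. This can only increase the divergence.

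What remains is the sum of $X_j$ and $n-1$ fair coins, where $n-1\sim\mathrm{Bin}(m-1,1/2)$. Its mass function is
$$b(k)\,[1+(2p-1)z_k],\qquad b(k)=2^{-n}\binom nk,\qquad z_k=\frac{2k-n}n.$$
We have $\sum_kb(k)z_k^2=1/n$ and $1+(2p'-1)z_k\ge1/3$. The $\chi^2$ divergence, and hence the KL divergence, is therefore at most $12(p-p')^2/n$. Finally, $\mathbb E[1/n]\le2/m$. ∎

## Appendix B: Proof of Lemma 5

The decoder is a minimum distance fit followed by one clipped correction, in the spirit of one-step robust estimators [21]. Put
$$Q=288/\eta^2,\qquad D=2Q/\eta,\qquad M=(34+2Q)^2/\eta^2.$$
Let $\tilde x$ minimize $\beta$ on $[0,1]^A$, and put $\tilde\beta=\beta(\tilde x)$ and $\tau=Q\tilde\beta$. Let $\psi(S)$ be $y(S)-\tilde x(S)$ clipped to $[-\tau,\tau]$. Let $\xi_j=1$ if $j\in S$, and $\xi_j=-1$ otherwise. Define $\hat x_j$ as the projection of $\tilde x_j+2\mathbb E[\xi_j\psi]$ onto $[0,1]$. The projection can only reduce the errors below.

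Fix $x$, and write $\beta=\beta(x)\ge\tilde\beta$. If $\beta\ge1/\eta$, both claims are trivial. Assume $\beta<1/\eta$, so that $2\tau\le D$ and $12\beta<D$. Put $z=x-\tilde x$. By the triangle inequality,
$$2\,\mathbb E\min\{|z(S)|,D\}\le\beta+\tilde\beta\le2\beta.\tag{14}$$

We have $z(S)=\frac12\sum_jz_j+\frac12\sum_jz_j\xi_j$. Multiplied by an independent sign, this is a Rademacher sum, so $\mathbb Ez(S)^4\le3(\mathbb Ez(S)^2)^2$. By the Paley–Zygmund inequality, $z(S)^2\ge\frac12\mathbb Ez(S)^2$ with probability at least $1/12$. Together with (14) and $12\beta<D$, this gives
$$\mathbb Ez(S)^2\le288\beta^2,\qquad\|z\|_2\le2\sqrt{\mathbb Ez(S)^2}\le34\beta.$$
The $\xi_j$ are orthonormal, so Bessel's inequality gives $\|\hat x-x\|_2\le34\beta+2\tau\le(34+2Q)\beta$. This proves the second claim, and also the first when $\beta=0$. For $\beta>0$ there are two cases.

*Case $\tilde\beta\ge\eta\beta/2$.* Clipping is 1-Lipschitz, and $(|t|-\tau)_+\le t^2/(4\tau)$. Hence
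$$|\psi(S)-z(S)|\le\min\{|y(S)-x(S)|,2\tau\}+\frac{z(S)^2}{4\tau}.$$
Since $z_j=2\mathbb E[\xi_jz(S)]$,
$$|\hat x_j-x_j|\le2\,\mathbb E|\psi(S)-z(S)|\le\beta+\frac{144\beta^2}\tau\le(1+\eta)\beta.$$

*Case $\tilde\beta<\eta\beta/2$.* Since $|z_j|\le1\le D$,
$$|z_j|\le\min\{|z(S)|,D\}+\min\{|z(S\triangle\{j\})|,D\}.$$
Taking expectations and using (14) gives $|z_j|\le\beta+\tilde\beta$. Also $2\mathbb E|\psi|\le\tilde\beta$. Hence $|\hat x_j-x_j|\le\beta+2\tilde\beta\le(1+\eta)\beta$. ∎
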